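# ON THE LARGEST NUMBER OF ALTERNATING RECTANGLES IN A (0, 1)-MATRIX WITH GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

SUMMARY. The MCMC method of Rao, Jana and Bandyopadhyay needs an upper bound for the number of alternating cycles over all (0, 1)-matrices with given marginals. We show that finding the best bound is NP-hard, even if every row sum is 3 (at most 3, when the diagonal is structurally zero). When there are no structural zeros, we compute in polynomial time a valid bound within a factor 123 of the best one, for arbitrary marginals. If in addition the row sums are bounded, the factor can be made $1+\varepsilon$ for any fixed $\varepsilon>0$.

*AMS subject classification.* 05B20, 60J10, 68Q17, 68W25.

*Keywords and phrases.* Alternating rectangle, interchange graph, checkerboard score, NP-completeness, approximation algorithm.

## 1. INTRODUCTION

An *alternating rectangle* of a $(0,1)$-matrix $\mathbf A$ is a $2\times2$ submatrix with 1's on one diagonal and 0's on the other. Let $d(\mathbf A)$ be their number. Let $\mathfrak C$ be the class, assumed non-empty, of $m\times n$ $(0,1)$-matrices with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. We study
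$$\Delta=\max_{\mathbf A\in\mathfrak C}d(\mathbf A),$$
which arises in at least two ways.

In ecology, $d(\mathbf A)$ is, up to normalization, the checkerboard score of Stone and Roberts (1990), which measures how strongly species avoid one another. So $\Delta$ is the greatest segregation that the marginals allow.

In simulation, Rao, Jana and Bandyopadhyay (1996) generate a random member of $\mathfrak C$ by a chain which switches along each alternating rectangle with probability $1/K$ and otherwise stays where it is. This requires $K\ge\Delta$. The gap between the two largest eigenvalues of the chain is proportional to $1/K$, so $K$ should be small. They call this setting Problem I. In their Problem II the matrix is square with structurally zero diagonal. Its moves, called *alternating cycles*, are the alternating rectangles avoiding the diagonal and certain hexagons which reverse a directed triangle.

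Those authors regard the exact maximum as out of reach and estimate it by a pilot study. Upper bounds were later given by Qian (1999) for Problem I and by Roberts and Coolen (2012) for Problem II. We know of no earlier hardness result for $\Delta$, and of no efficiently computable bound shown to have the right order for all marginals.

In this paper we examine how far the choice of $K$ can be improved. In Section 2 we prove that the best choice is NP-hard to find in both problems. In Section 3 we give, for Problem I and all marginals, a polynomial algorithm producing $K$ with $\Delta\le K\le123\Delta$. For Problem I with row sums bounded by a constant $R\ge3$, we show that there is a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. In Section 4 we give examples, in one of which any polynomial number of random matrices is very likely to underestimate $\Delta$ by a factor of order at least $n/\log n$.

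Throughout, *polynomial* means polynomial in $m$ and $n$, and $z_+=\max(z,0)$.

## 2. THE EXACT MAXIMUM

Let $\lambda_{kl}$ be the number of rows with 1's in both columns $k$ and $l$. Counting by pairs of columns,
$$d(\mathbf A)=\sum_{k<l}(c_k-\lambda_{kl})(c_l-\lambda_{kl})
=\sum_{k<l}c_kc_l-\sum_l c_l\sum_{k\ne l}\lambda_{kl}+\sum_{k<l}\lambda_{kl}^2. \tag{1}$$
Note that $\sum_{k\neq l}\lambda_{kl}=\sum_i a_{il}(r_i-1)$.

**Theorem 1.** *Given a $(0,1)$-matrix with all row sums 3 and an integer $K$, it is NP-complete to decide whether some $(0,1)$-matrix with the same marginals has more than $K$ alternating rectangles. The same holds for alternating cycles in Problem II, with all row sums at most 3.*

*Proof.* Membership in NP is clear. We reduce from 3-PARTITION. Here one is given integers $w_1,\dots,w_{3q}$ with $b/4<w_g<b/2$ and total $qb$, and asks whether they can be divided into $q$ sets, each with sum $b$. This is NP-complete even when the numbers are written in unary (Garey and Johnson, 1979).

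Put $Z=30q^2b$ and $N=40q^2Z^2$. Take $4q$ groups of three columns.

- For $g\le3q$, group $g$ is an *item*. It has one *long* column with sum $gN+w_g$ and two *short* columns with sum $gN$.
- For $3q<g\le4q$, group $g$ is a *bin*. It has two long columns with sum $gN+b$ and one short column with sum $gN$.

Take $N\sum_g g+qb$ rows, each with sum 3. By (1), $d(\mathbf A)$ differs from $\Phi(\mathbf A)=\sum_{k<l}\lambda_{kl}^2$ by a known constant. We show that the required partition exists if and only if $\Phi(\mathbf A)\ge\Phi_0$ for some $\mathbf A\in\mathfrak C$, where
$$\Phi_0=3N^2\sum_g g^2+2bN\sum_{g>3q}g+qb^2+2\sum_{g\le 3q}w_g^2 .$$

Call a row *pure* if its three 1's lie in one group, and *mixed* otherwise. Call $\mathbf A\in\mathfrak C$ *standard* if each group $g$ has $gN$ pure rows, and each mixed row has its 1's in the long column of an item and the two long columns of a bin. In a standard matrix let $y_{gh}$ be the number of rows joining item $g$ to bin $h$. Then $\sum_hy_{gh}=w_g$ and $\sum_gy_{gh}=b$. Conversely, every non-negative integer table with these totals gives a standard matrix, so we can construct an initial matrix in polynomial time. For a standard matrix,
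$$\Phi(\mathbf A)=\Phi_0-2\sum_{g\le3q}\Big(w_g^2-\sum_hy_{gh}^2\Big).$$
This is at least $\Phi_0$ exactly when each item is joined to a single bin. So it is enough to prove that every $\mathbf A\in\mathfrak C$ with $\Phi(\mathbf A)\ge\Phi_0$ is standard.

We first show that such a matrix has few mixed rows. Since $\lambda_{kl}\le\min(c_k,c_l)$,
$$\sum_{k<l}\lambda_{kl}|c_k-c_l|\le\sum_{k<l}\lambda_{kl}(c_k+c_l-2\lambda_{kl})=2\sum_kc_k^2-2\Phi(\mathbf A).$$
The right side is at most $ZN$, because
$$\sum_kc_k^2-\Phi_0=2N\sum_{g\le3q}gw_g+2bN\sum_{g>3q}g+qb^2-\sum_{g\le 3q} w_g^2\le15q^2bN .$$
A mixed row contains at least two pairs of columns from different groups, and each such pair has $|c_k-c_l|\ge N-b\ge N/2$. Hence there are at most $Z$ mixed rows.

Let group $g$ have $gN-e_g$ pure rows. Each of its short columns has exactly $e_g$ 1's in mixed rows, so $0\le e_g\le Z$. Let $\sigma_g$ be the number of mixed rows with two 1's in group $g$. Put $\eta_{kl}=\lambda_{kl}-gN$ if $k,l$ both lie in group $g$, and $\eta_{kl}=\lambda_{kl}$ if they lie in different groups. Then $|\eta_{kl}|\le Z$, and the three $\eta$'s within group $g$ add up to $\sigma_g-3e_g$. Thus
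$$\Phi(\mathbf A)=3N^2\sum_gg^2+2N\sum_gg(\sigma_g-3e_g)+\sum_{k<l}\eta_{kl}^2, \tag{2}$$
where the last sum is at most $72q^2Z^2<2N$.

For an item, every row counted by $\sigma_g$ uses a short column. So $\sigma_g\le2e_g$, and $\sigma_g-3e_g\le0$ with equality only if $e_g=0$. A bin has $3e_g+2b$ 1's in mixed rows. So $2\sigma_g\le3e_g+2b$, and $\sigma_g-3e_g\le b$ with equality only if $e_g=0$ and $\sigma_g=b$.

If equality failed for any group, (2) would give $\Phi(\mathbf A)<\Phi_0$. Hence all $e_g$ vanish, there are exactly $qb$ mixed rows, and the two long columns of each bin occupy the same $b$ mixed rows. No row can serve two bins, so every mixed row serves exactly one. Its third 1 must lie in the long column of an item. Thus $\mathbf A$ is standard.

For Problem II, take $m+n$ nodes. Give the first $m$ out-degree 3 and in-degree 0, and the others out-degree 0 and in-degrees $c_1,\dots,c_n$. The resulting networks correspond to the matrices of $\mathfrak C$, have the same alternating rectangles, and contain no directed triangle. ∎

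*Remark.* Since $\Delta$ is an integer not exceeding $m^2n^2$, it follows that, unless P = NP, it cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $m$, $n$ and $1/\varepsilon$. It also follows that checking whether a proposed $K$ is a valid bound is coNP-complete.

## 3. A BOUND OF THE RIGHT ORDER

From now on there are no structural zeros.

**Theorem 2.** *For arbitrary marginals one can find, in polynomial time, a matrix $\mathbf B\in\mathfrak C$ and an integer $K$ such that*
$$d(\mathbf B)\le\Delta\le K\le123\,d(\mathbf B).$$

We bound $d$ by a sum of four terms. One is affine in the matrix and can be maximized exactly. Two are quadratic and are controlled by greedily constructed matrices. The fourth depends only on the marginals and is controlled by every matrix in the class.

3.1 *Profiles.* Arrange that $r_1\ge\dots\ge r_m$ and $c_1\ge\dots\ge c_n$, and put $\gamma_s=c_s-c_{s+1}$ for $1\le s<n$. Let $\mathbf A\in\mathfrak C$. For $0\le s\le n$, let $\alpha_i(s)$ be the number of 0's of row $i$ in the first $s$ columns, and $\beta_i(s)$ the number of its 1's in the remaining columns. Then $\alpha_i(s)-\beta_i(s)=s-r_i$.

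*Definition.* The *profile* of row $i$ is the function
$$x_i(s)=\min(\alpha_i(s),\beta_i(s))=\min(r_i,s)-\sum_{k\le s}a_{ik}.$$
An *$r$-profile* is a function $x$ on $\{0,\dots,n\}$ with $x(0)=x(n)=0$, such that $x(s)-x(s-1)$ is 0 or 1 for $s\le r$, and 0 or $-1$ for $s>r$.

Rows with sum $r$ correspond bijectively to $r$-profiles. The sum of the profiles,
$$f(s)=\sum_ix_i(s)=\sum_i\min(r_i,s)-\sum_{k\le s}c_k,$$
depends only on the marginals. It is the slack in the Gale–Ryser inequalities (see Ryser, 1963). For $1\le s<n$,
$$f(s-1)-2f(s)+f(s+1)=\gamma_s-\#\{j:r_j=s\}. \tag{3}$$

A *hole* of row $i$ is a 0 in a column $k\le r_i$, and a *stray* is a 1 in a column $l>r_i$. The row has $\xi_i=x_i(r_i)$ of each, and
$$x_i(s)\ge(\xi_i-|s-r_i|)_+. \tag{4}$$

An *inversion* of a row is a pair $k<l$ with 0 in column $k$ and 1 in column $l$. If $\mu_{kl}$ rows have this inversion, then columns $k,l$ carry $\mu_{kl}(\mu_{kl}+c_k-c_l)$ alternating rectangles. Also
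$$\sum_{k<l}(c_k-c_l)\mu_{kl}=\sum_s\gamma_s\sum_i\alpha_i(s)\beta_i(s)=L(\mathbf A)+Q(\mathbf A), \tag{5}$$
where
$$L(\mathbf A)=\sum_s\gamma_s\sum_i|s-r_i|\,x_i(s),\qquad Q(\mathbf A)=\sum_s\gamma_s\sum_ix_i(s)^2 .$$
Hence $d$ is a sum of three non-negative terms:
$$d(\mathbf A)=\sum_{k<l}\mu_{kl}^2+L(\mathbf A)+Q(\mathbf A). \tag{6}$$

A star will mean that the roles of rows and columns are interchanged. For rows $i,j$, put $\delta_{ij}=|r_i-r_j|$. Let $\rho_{ij}$ be the number of columns in which the row with the smaller sum has 1 and the other has 0, ties being immaterial. These two rows carry $d_{ij}=\rho_{ij}(\rho_{ij}+\delta_{ij})$ alternating rectangles, and the transpose of (5) is
$$\sum_{i<j}\rho_{ij}\delta_{ij}=L^*(\mathbf A)+Q^*(\mathbf A). \tag{7}$$

Finally let $H=H_1+H_2$, where
$$H_1=\sum_{s=1}^{n-1}f(s)\,(f(s)-f(s-1))_+,\qquad H_2=\sum_{s=1}^{n-1}f(s)\,(f(s)-f(s+1))_+ .$$

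3.2 *Basic inequality.*

**Lemma 1.** *For every $\mathbf A\in\mathfrak C$,*
$$d(\mathbf A)\le5L^*(\mathbf A)+5Q^*(\mathbf A)+4Q(\mathbf A)+4H .$$

*Proof.* Fix $i$ and let $1\le u\le\xi_i$, so that $0\le r_i-u$ and $r_i+u\le n$. Multiplying (3) by $(u-|s-r_i|)_+$ and summing over $s$ gives
$$\sum_j(u-\delta_{ij})_+=\sum_s\gamma_s(u-|s-r_i|)_++[f(r_i)-f(r_i-u)]+[f(r_i)-f(r_i+u)].$$
We sum this over $u=1,\dots,\xi_i$. For any integer $z\ge0$, the sum $\sum_u(u-z)_+$ lies between $\frac12(\xi_i-z)_+^2$ and $(\xi_i-z)_+^2$. So by (4), the first term on the right contributes at most $\sum_s\gamma_sx_i(s)^2$. The second contributes
$$\sum_{s\le r_i}(f(s)-f(s-1))\,(\xi_i-r_i+s)_+\le\sum_s(f(s)-f(s-1))_+\,x_i(s).$$
Likewise the third contributes at most $\sum_s(f(s)-f(s+1))_+\,x_i(s)$. Summing over $i$ and using $\sum_ix_i=f$, we get
$$\sum_{i,j}(\xi_i-\delta_{ij})_+^2\le2Q(\mathbf A)+2H. \tag{8}$$

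If $r_i\le r_j$, a column with 1 in row $i$ and 0 in row $j$ contains a stray of $i$ or a hole of $j$. So $\rho_{ij}\le\xi_i+\xi_j$. For $\rho,\delta\ge0$ we have $\rho^2\le4\rho\delta+(\rho-2\delta)_+^2$. Therefore
$$d_{ij}\le5\rho_{ij}\delta_{ij}+2(\xi_i-\delta_{ij})_+^2+2(\xi_j-\delta_{ij})_+^2 .$$
Sum over $i<j$ and apply (7) and (8). ∎

3.3 *The term $H$.*

**Lemma 2.** *For every $\mathbf A\in\mathfrak C$, each of $H_1$ and $H_2$ is at most $8d(\mathbf A)$.*

*Proof.* Interchanging 0's and 1's and reversing the order of the columns preserves $d$ and replaces $f(s)$ by $f(n-s)$. So it is enough to treat $H_1$.

The difference $f(k)-f(k-1)$ is at most the number of holes in column $k$. Hence $H_1\le\sum_{i,j}S_{ij}$, where $S_{ij}$ is the sum of $x_i(k)$ over the holes $k$ of row $j$. Let $I_{ij}$ be the number of inversions common to rows $i$ and $j$. Summing over ordered pairs, including $i=j$, and using (6),
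$$\sum_{i,j}I_{ij}=\sum_{k<l}\mu_{kl}^2\le d(\mathbf A).$$
Clearly $S_{ii}\le\xi_i^2\le I_{ii}$.

Now let $i\ne j$ and $r_i\le r_j$. Let $P$ be the number of pairs $k<l$ such that $k$ is a hole of $j$ and $l$ is a stray of $i$. Since $x_i(k)$ is at most the number of strays of $i$ to the right of $k$, we have $S_{ij}\le P$. Since $x_j$ is non-decreasing up to $r_i$, and $x_j(r_i)$ counts the holes of $j$ in the first $r_i$ columns, we also have $S_{ji}\le\xi_ix_j(r_i)\le P$.

A pair counted by $P$ is a common inversion unless $k$ or $l$ is one of the $\rho_{ij}$ columns with 1 in row $i$ and 0 in row $j$. So
$$P\le I_{ij}+\rho_{ij}(\xi_i+\xi_j).$$
Put $\nu=\rho_{ij}+\delta_{ij}$. Row $j$ agrees with row $i$ at all but at most $\nu$ of the holes of $i$, and at all but at most $\nu$ of its strays. Thus $(\xi_i-\nu)_+^2\le I_{ij}$, and the same holds for $\xi_j$. It follows that
$$P\le I_{ij}+2\rho_{ij}\nu+2\rho_{ij}\sqrt{I_{ij}}\le2I_{ij}+3d_{ij}.$$
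Therefore
$$H_1\le\sum_iI_{ii}+\sum_{i<j}(4I_{ij}+6d_{ij})\le8d(\mathbf A).\qquad∎$$

3.4 *A greedy matrix.* The zero function is an $r$-profile, and so is the pointwise maximum of two $r$-profiles. Hence below any non-negative function there is a largest $r$-profile.

Put $f_0=f$. For $i=1,\dots,m$, take as row $i$ the row corresponding to the largest $r_i$-profile below $f_{i-1}$, and subtract this profile from $f_{i-1}$ to get $f_i\ge0$. Call the resulting matrix $\mathbf G$.

**Lemma 3.** *We have $f_m=0$ and $\mathbf G\in\mathfrak C$.*

*Proof.* Let $c^{(i)}$ be the vector $(c_1,\dots,c_n)$ minus the sum of the first $i$ rows of $\mathbf G$. Then
$$f_i(s)=\sum_{j>i}\min(r_j,s)-\sum_{k\le s}c^{(i)}_k .$$
We show by induction on $i$ that $c^{(i)}_s\ge c^{(i)}_{s+1}$. This is inherited from $c^{(i-1)}$ unless row $i$ has 1 in column $s$ and 0 in column $s+1$. In that case, interchanging these two entries would raise the profile by 1 at $s$ and leave it unchanged elsewhere. Maximality then forces $f_i(s)=0$. So the second difference of $f_i$ at $s$ is non-negative. As in (3), it equals $c^{(i)}_s-c^{(i)}_{s+1}-\#\{j>i:r_j=s\}$, which gives the claim.

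Thus $c^{(m)}$ is non-increasing, its entries add up to 0, and $c_1^{(m)}=-f_m(1)\le0$. Hence $c^{(m)}=0$. ∎

For a non-negative integer function $g$ on $\{0,\dots,n\}$, extended by zero to all integers, define
$$\psi_s(g)=\sum_{u\ge0}\Big(\min_{|v-s|\le u}g(v)-u\Big)_+ .$$
Put $\Psi=\sum_s\gamma_s\psi_s(f)$. This depends only on the marginals.

**Lemma 4.** *For every $\mathbf A\in\mathfrak C$, we have $Q(\mathbf A)\le4\Psi\le6d(\mathbf G)$.*

*Proof.* Fix $s$. The profiles of $\mathbf A$ change by at most 1 at each step, so
$$\min_{|v-s|\le u}f(v)\ge\sum_i(x_i(s)-u)_+ .$$
Hence the $u$-th term of $\psi_s(f)$ is at least $\sum_i(x_i(s)-2u)_+$. Indeed, this is trivial unless some $x_i(s)>2u$, and then we can subtract $u$ from that summand. Since $\sum_{u\ge0}(z-2u)_+\ge z^2/4$ for $z\ge 0$, the first inequality follows.

For the second, consider one greedy step. Let $g=f_{i-1}$ and $r=r_i$, and let $x$ be the largest $r$-profile below $g$. We claim that
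$$\psi_s(g)-\psi_s(g-x)\le\tfrac32\,x(s)\,(x(s)+|s-r|). \tag{9}$$
The reflection $v\mapsto n-v$ takes $r$-profiles to $(n-r)$-profiles, so we may assume $r\le s$. Call $u$ *live* if $g\ge u+1$ throughout $J_u=[s-u,s+u]$. Only live $u$ contribute to $\psi_s(g)$. For these, $J_u\subseteq[1,n-1]$, since $g(0)=g(n)=0$. We prove two facts.

(i) *If $u$ is live, then $u+1\le x(s)+s-r$.* Put $w=u+1-(s-r)$. There is nothing to prove if $w\le0$. Otherwise $v\mapsto(w-\operatorname{dist}(v,[r,s]))_+$ is an $r$-profile which vanishes outside $J_u$ and never exceeds $u+1$. So it lies below $g$, and $x(s)\ge w$.

(ii) *If $u$ is live and $u\ge x(s)$, then $x\le x(s)$ throughout $J_u$.* Suppose not, and put $w=x(s)+1\le u+1$. Since $x$ is non-decreasing up to $r$ and non-increasing afterwards, there is $v_0\in J_u$ with $r\le v_0<s$ and $x(v_0)\ge w$. For $v\ge v_0$, replace $x(v)$ by
$$\max\big(x(v),\,w-(v-s)_+\big).$$
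The result is an $r$-profile. Every changed value is taken in $J_u$ and is at most $u+1$, so the new profile still lies below $g$. It exceeds $x$ at $s$, a contradiction.

By (i), there are at most $x(s)+s-r$ live values of $u$. When $x$ is subtracted from $g$, the term belonging to a live $u$ falls by at most $\max_{J_u}x$. This is at most $x(s)$ if $u\ge x(s)$, by (ii), and at most $x(s)+u$ otherwise. So the total fall is at most $x(s)(x(s)+s-r)+\frac12x(s)^2$, which proves (9).

The right side of (9) is $\frac32\alpha_i(s)\beta_i(s)$, computed in $\mathbf G$. Sum (9) over $i$, using $f_m=0$, and then over $s$ with weights $\gamma_s$. By (5) and (6),
$$\Psi\le\tfrac32\big(L(\mathbf G)+Q(\mathbf G)\big)\le\tfrac32d(\mathbf G).\qquad∎$$

3.5 *Algorithm.*

1. Find $\mathbf M\in\mathfrak C$ maximizing $L^*$.
2. Construct $\mathbf G$, and the matrix $\mathbf G^*\in\mathfrak C$ obtained in the same way column by column.
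3. Let $\mathbf B$ be whichever of $\mathbf M,\mathbf G,\mathbf G^*$ has the most alternating rectangles, and put
$$K=5L^*(\mathbf M)+20\Psi^*+16\Psi+4H. \tag{10}$$

*Proof of Theorem 2.* The function $L^*$ is affine in the entries of the matrix, with integer coefficients of polynomial size. So Step 1 is a minimum cost flow problem with unit capacities. Each largest profile in Step 2 is the greatest solution of a system of difference constraints, and is found by a shortest path computation. Both tasks take polynomial time (Ahuja, Magnanti and Orlin, 1993), as does Step 3.

By Lemma 1, together with Lemma 4 and its transpose, $d(\mathbf A)\le K$ for every $\mathbf A\in\mathfrak C$. On the other hand, $L^*(\mathbf M)\le d(\mathbf M)$ by the transpose of (6). So Lemmas 2 and 4 give
$$K\le5d(\mathbf M)+30d(\mathbf G^*)+24d(\mathbf G)+64d(\mathbf G)\le123\,d(\mathbf B).\qquad∎$$

3.6 *Bounded row sums.* For bounded row sums, Theorem 1 cannot be strengthened to hardness of approximation within a fixed factor, unless P = NP.

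**Theorem 3.** *Fix a positive integer $R$ and $\varepsilon>0$. If all row sums are at most $R$, one can find in polynomial time a matrix $\mathbf B\in\mathfrak C$ with $\Delta\le(1+\varepsilon)d(\mathbf B)$.*

*Proof.* Let $h=\min(n,\,R+\lceil16R/\varepsilon\rceil)$. The *type* of a row consists of its sum and its first $h$ entries. There are at most $(R+1)(h+1)^R$ types. The *skeleton* of a matrix records the number of rows of each type, so there are polynomially many candidate skeletons.

Rows with equal sums are interchangeable. So we can test a candidate by assigning its types to rows with the appropriate sums, checking the first $h$ column sums, and trying to complete the other columns by a flow computation. Keep one matrix for each feasible skeleton, and let $\mathbf B$ be the best of these.

If $h=n$, the skeleton determines $d$ and we are done. Otherwise it determines all the terms of the last two sums in (1) with $l\le h$. The remaining terms add up to
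$$-\sum_{l>h}\Big(c_l\sum_{k\ne l}\lambda_{kl}-\sum_{k<l}\lambda_{kl}^2\Big).$$
As $\lambda_{kl}\le c_l$ and $\sum_{k\ne l}\lambda_{kl}\le Rc_l$, this lies between $-R\sum_{l>h}c_l^2$ and 0.

Now $f(R)=\sum_{l>R}c_l$. Since the $c_l$ are non-increasing, $\sum_{l>h}c_l^2\le f(R)^2/(h-R)$. Also, by Lemma 2,
$$f(R)^2\le\sum_s\big(f(s)^2-f(s-1)^2\big)_+\le2H_1\le16d(\mathbf B).$$
So the values of $d$ at two matrices with the same skeleton differ by at most $\varepsilon d(\mathbf B)$. Apply this to a matrix attaining $\Delta$ and the matrix kept for its skeleton. ∎

## 4. EXAMPLES

The first example shows why sampling cannot replace Theorem 2. Together, the three examples show that none of the four terms in (10) can be omitted, whatever constants are given to the others.

*Example 1.* Let $m=n=2b$, with all row sums $b$. Let $b$ columns have sum $2b-1$ and the other $b$ have sum 1. Each of the first $b$ columns contains one hole and each of the others one stray. So $\sum_i\xi_i=b$ and
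$$d(\mathbf A)=\sum_{i<j}(\xi_i+\xi_j)^2=(2b-2)\sum_i\xi_i^2+b^2 .$$
Hence $\Delta=(2b-1)b^2$, attained when one row has all the holes. The matrix $\mathbf G$ is of this kind. Here $L^*=\Psi^*=0$ and $H=b(b+1)$, so the term $\Psi$ is needed. The transposed class needs $\Psi^*$.

Now choose $\mathbf A$ uniformly from $\mathfrak C$. The probability of a vector $(\xi_1,\dots,\xi_m)$ with sum $b$ is proportional to its weight $\prod_i(\xi_i!)^{-2}$. Let $W(v)$ be the total weight of the non-negative integer vectors with sum $v$. For $v\le b$, a vector with sum $v-1$ has at least $v$ zero coordinates. Changing one of them to 1 preserves the weight, and each resulting vector arises at most $v$ times. So $W(v-1)\le W(v)$, and
$$P(\xi_1=j)\le\frac{W(b-j)}{(j!)^2\,W(b)}\le\frac1{(j!)^2}.$$
Thus $P(\max_i\xi_i>\log b)$ tends to zero faster than any power of $1/b$. Outside this event, $d(\mathbf A)\le b^2(2\log b+1)$. So in any polynomial number of uniformly distributed matrices, independent or not, the largest value of $d$ is $O(\Delta\log n/n)$ with probability tending to 1.

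*Example 2.* Take the class of the direct sum of a $b\times b$ block of 1's and a single 1. This matrix has $b^2$ alternating rectangles. Here $f(s)=1$ for $1\le s\le b$, so $H=2$ and $\Psi=\Psi^*=b-1$. Thus the term $L^*$ is needed. This class is the analogue for Problem I of the nearly hardcore networks discussed by Roberts and Coolen (2012).

*Example 3.* For permutation matrices, $d=\binom n2$ and $L^*=\Psi=\Psi^*=0$. So the term $H$ is needed.

## 5. COMPARISON WITH OTHER WORK

The number $\Delta$ is the maximum degree of the interchange graph of Brualdi (1980). Qian (1999) gave two upper bounds for it and determined the cases of equality. Theorem 2 gives a different kind of guarantee, since its bound is within a fixed factor of $\Delta$ in every class. Schvöllner and Pastine (2025) study the corresponding degree for undirected graphs and show how to compute it for a given graph.

For Problem II, Roberts and Coolen (2012) bound the number of alternating cycles from above and below. Their bounds have half the square of the number of 1's as leading term, and are close to each other for large sparse networks with narrow degree distributions. No bound of that size can have the right order in general. In Example 1 it is of order $b^4$, while $\Delta$ is of order $b^3$.

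The last step in Theorem 1, in which an extremal table $(y_{gh})$ encodes a partition, is a known device. Kovačević, Stanojević and Šenk (2015) use it for couplings of minimum entropy. The additional step here is to make the marginals of a $(0,1)$-matrix force such a table, although no cell is forbidden.

The construction of $\mathbf G$ is a counterpart of the classical greedy construction in Ryser (1963). That construction puts the 1's of each line where the remaining demand is greatest. Ours moves them as far in the opposite direction as the Gale–Ryser inequalities allow.

## 6. CONCLUSIONS

The best constant $K$ for the method of Rao, Jana and Bandyopadhyay is NP-hard to compute in both of their problems. For Problem I, the pilot estimate can be replaced by a bound which is always valid, takes polynomial time, and loses at most a fixed factor in the eigenvalue gap of the chain.

We have not optimized the constant 123, and the running time in Theorem 3 is of theoretical interest only. We do not know whether Theorem 3 extends to arbitrary marginals, whether Theorem 2 extends to Problem II, or whether the exact maximum can be found in polynomial time when all row sums are 2.
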